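# Minimax Almost-Stability after Few Deletions: A Tight Bound and a Blossom Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Stable Roommates instance has no stable matching, a market designer can take some agents out of the market or tolerate some blocking pairs. Tan showed that deleting at most a third of the agents always restores stability. Glitzner and Manlove recently proposed keeping everyone and minimising the largest number of blocking pairs that contain any one agent. We ask how these two remedies trade off, and we determine the worst case exactly.

For every $k\ge 0$, every instance with $n$ agents and strict, possibly incomplete, preferences has a set of at most $\lfloor n/(2k+3)\rfloor$ agents whose deletion leaves a matching in which each agent is in at most $k$ blocking pairs. Pairs involving a deleted agent are not counted. The bound is attained for all $n$ and $k$, even with complete lists. We find the set and the matching in polynomial time, with $k$ part of the input, by an algorithm that shrinks and expands odd preference cycles. The set can also be drawn at random so that no agent is deleted with probability above $1/(2k+3)$. For every fixed $k\geq1$ and every fixed rational fraction below $1/(2k+3)$, deciding whether deleting at most that fraction of the agents suffices is NP-complete.

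## 1 Introduction

### 1.1 Motivation

A housing office that pairs up students cannot always avoid a *blocking pair*, that is, two students who would rather share with each other than keep their assignments [7]. The literature offers two remedies.

The first is to take some agents out of the market, for instance by giving them attractive private rooms. Tan's theory of stable partitions [13, 14] shows that one agent from each of certain disjoint odd cycles is enough. These cycles may all be triangles, so up to a third of the agents must go.

The second is to keep everyone and accept some instability. Glitzner and Manlove [9] argue that no individual should bear much of it, and they minimise the maximum number of blocking pairs per agent. They prove that this is NP-hard, and that a value of roughly half the number of agents is always achievable.

Each remedy is expensive on its own, but the bad instances look different. Many triangles force many deletions, yet they cause only one blocking pair per agent. A large cyclic instance forces one agent into many blocking pairs (Lemma 3.3), yet a single deletion makes it solvable. This suggests the following question.

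> *If every agent tolerates $k$ blocking pairs, how many agents must be deleted?*

An isolated group of at most $2k+2$ agents needs no deletion: split it into two halves and find a stable matching between them. One might therefore hope that only odd groups of at least $2k+3$ agents cost a deletion. The difficulty is that groups are not isolated. Treating a short odd cycle in this way makes some of its members worse off, and they then block with outsiders. Repairing those pairs can create new odd cycles, possibly through agents whose tolerance is already used up.

### 1.2 Our Contributions

We show that the hope is nevertheless justified. For any instance with strict preferences, we compute in polynomial time a family of disjoint odd sets, each of at least $2k+3$ agents, such that deleting *any* one agent from each set suffices (Theorem 3.2). In the resulting matching, every connected component of the graph of blocking pairs has at most $k+1$ agents. This has three consequences.

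- The worst-case number of deletions is exactly $\lfloor n/(2k+3)\rfloor$, however long the preference lists are. The case $k=0$ is Tan's bound, and the case $n\le 2k+2$ is the bound in terms of $n$ from [9].
- With at most $r<n$ deletions, the worst-case minimax value is exactly $\lfloor (n-r-1)/(2r+2)\rfloor$. In particular, a single deletion roughly halves it.
- Every instance has $2k+3$ pairwise disjoint deletion sets that all work, so the burden of being deleted can be shared fairly.

We also identify two limits. For fixed $k\ge1$, deciding whether a given smaller constant fraction suffices is NP-complete. If the matching must have maximum cardinality, then $n/4-k$ deletions may be needed, even in bipartite instances.

The main technical contribution is a way to shrink a short odd cycle into an object that has a preference list of its own. Such objects can be nested, and the blocking pairs created at successive levels do not accumulate.

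### 1.3 Structure of the Paper

Section 2 gives definitions and related work. Section 3 states the main theorem and proves the lower bounds, and Section 4 proves the intractability result. Section 5 develops the shrinking operation. Section 6 presents the algorithm and proves the main theorem. Section 7 summarises the results and lists open questions.

## 2 Background

### 2.1 Formal Definitions

**Definition 2.1 (Instance).** An instance $I=(A,\succ)$ of Stable Roommates with Incomplete Lists (SRI) has a set $A$ of $n$ agents. Each agent $a$ has a strict ranking $\succ_a$ of a subset of the other agents, whom it finds *acceptable*. Acceptability is symmetric, and $m$ denotes the number of acceptable pairs. The instance is an SMI instance if the graph of acceptable pairs is bipartite. For $Z\subseteq A$, the instance $I-Z$ is obtained by deleting the agents of $Z$ from $A$ and from all lists.

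**Definition 2.2 (Matchings and blocking).** A *matching* $M$ is a set of disjoint acceptable pairs. Every agent prefers any acceptable partner to being unmatched. An acceptable pair *blocks* $M$ if each of its agents prefers the other to their assignment in $M$. The *blocking graph* of $M$ has the agents as vertices and the blocking pairs as edges. A matching with no blocking pair is *stable*, and an instance that has one is *solvable*.

**Definition 2.3 (Bounded and confined matchings).** A matching is *$k$-bounded* if every agent is in at most $k$ blocking pairs. It is *$k$-confined* if every connected component of its blocking graph has at most $k+1$ agents. The *minimax value* of an instance is the least $k$ for which it has a $k$-bounded matching.

Every $k$-confined matching is $k$-bounded. For $k=0$ both notions mean stability.

### 2.2 Related Work

Every SMI instance is solvable [7], and solvability of an SRI instance can be decided in polynomial time [11]. A *stable partition* is a permutation $\pi$ of the agents that maps each agent to itself or to an acceptable agent, such that each $a$ weakly prefers $\pi(a)$ to $\pi^{-1}(a)$ and no two agents prefer each other to their predecessors. Tan [14] showed that a stable partition whose cycles have length two or odd length always exists and can be found in polynomial time. Deleting one agent from each odd cycle of length at least three leaves a solvable instance [13, 14]. Bérczi, Csáji and Király [2] prove that no smaller deletion set does so. Glitzner [8] studies related capacity changes in many-to-many markets and the incentives to deviate that they cause.

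Minimising the total number of blocking pairs was studied in [1, 5], and for maximum-cardinality matchings in [3]. Hegarty [10] gives a recent account of a different relaxation, which bounds the number of ranks that a blocking pair can gain.

The closest work is that of Glitzner and Manlove [9], who introduced the minimax objective. They construct instances with minimax value $\log_3 n$. By passing to a bipartite sub-instance, they obtain the upper bounds $\lceil n/2\rceil-1$ and $\lceil d/2\rceil$, where $d$ is the maximum list length. We use one of their hardness results.

**Theorem 2.4 ([9, Theorem 4.6]).** For every fixed integer $k\ge1$, deciding whether an SRI instance has a $k$-bounded matching is NP-complete.

Our algorithm combines several known ideas. Splitting a group into two halves comes from [9]. The chains of proposals are in the style of Roth and Vande Vate [12] and of Tan and Hsueh [15]. Pointing to a second-best offer recalls Irving's rotations [11]. The inner and outer labels, and the shrinking and expanding of nested odd sets, follow Edmonds' weighted matching algorithm [6]. We are not aware of earlier work on the trade-off between deletions and the minimax value.

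## 3 Introducing Minimax Almost-Stability with Deletions

### 3.1 Problem Definition and Main Theorem

**Definition 3.1.** For an SRI instance $I$ and an integer $k\ge0$, let $\mathrm{del}_k(I)$ be the minimum size of a set $Z$ such that $I-Z$ has a $k$-bounded matching.

The decision problem for fixed $k$ and a fixed rational $\alpha\ge0$ is as follows.

> **$(k,\alpha)$-Deletion-SRI**
>
> **Input:** An SRI instance $I$ with $n$ agents.
>
> **Question:** Is $\mathrm{del}_k(I)\le\alpha n$?

Our main result, proved in Section 6, is the following.

**Theorem 3.2.** Given an SRI instance $I$ with $n$ agents and an integer $k\ge0$, one can compute, in time polynomial in $n$, a possibly empty family $\mathcal R$ of pairwise disjoint sets of agents with two properties.

1. Every set in $\mathcal R$ has odd size at least $2k+3$.
2. If $Z$ consists of exactly one agent from each set in $\mathcal R$, then $I-Z$ has a $k$-confined matching, and such a matching can be computed in polynomial time.

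### 3.2 Lower Bounds

Let $C_k$ be the instance with agents $0,1,\dots,2k+2$ and lists
$$i:\quad i+1\quad i+2\quad\cdots\quad i+2k+2 \pmod{2k+3}.$$
Cyclic lists of this kind are standard. They exhibit "mutual disagreement" in the sense of [4], and similar lists appear in [10].

**Lemma 3.3.** Suppose that an instance contains a set $S$ of $2k+3$ agents whose lists begin with the lists of $C_k$. Then the instance has no $k$-bounded matching.

*Proof.* Consider any matching. Since $|S|$ is odd, some agent of $S$ has no partner in $S$. By symmetry, let it be agent $0$. This agent prefers every other member of $S$ to its assignment.

Every other member with no partner in $S$ blocks with $0$. If two members $i<j$ are matched together, then $j$ ranks $0$ above $i$, so $j$ blocks with $0$. Hence at least half of the other $2k+2$ members block with $0$. ∎

In particular, $C_1$ has lists of length 4 and minimax value at least 2. So the value is not always at most 1 for lists of length at most 7, contrary to one part of a conjecture in [9, Section 8].

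**Proposition 3.4.** For all $n\geq1$ and $k\ge0$, there is an instance with $n$ agents and complete lists such that $\mathrm{del}_k(I)\ge\lfloor n/(2k+3)\rfloor$.

*Proof.* Take $\lfloor n/(2k+3)\rfloor$ disjoint copies of $C_k$ and enough further agents to reach $n$. Complete all lists by appending the missing agents in any order. Any smaller deletion set leaves some copy untouched, and Lemma 3.3 applies. ∎

Glitzner and Manlove also study the minimax objective among maximum-cardinality matchings. Theorem 3.2 has no analogue there.

**Proposition 3.5.** For every $t\ge1$, there is an SMI instance $I$ with $n=4t$ agents and the following property. If $I-Z$ has a $k$-bounded maximum-cardinality matching, then $|Z|\ge n/4-k$.

*Proof.* Take two sides of $t$ *core* agents each. Every core agent ranks the whole opposite side in any order, followed by a private *pendant* agent who accepts nobody else.

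Call a core agent *intact* if neither it nor its pendant is in $Z$. Let $u_1$ and $u_2$ count the core agents on the two sides that are not intact, so that $u_1+u_2\le|Z|$.

In a maximum-cardinality matching of $I-Z$, every intact agent is matched. No two intact agents are matched together, since they could both take their pendants instead. Hence at least $t-u_1-u_2\geq t-|Z|$ agents on each side are matched to their pendants. Any two such agents on opposite sides block. Thus $t-|Z|\le k$. ∎

## 4 Computational Intractability

**Theorem 4.1.** For every fixed $k\ge1$ and every fixed rational $\alpha$ with $0\le\alpha<1/(2k+3)$, $(k,\alpha)$-Deletion-SRI is NP-complete.

*Proof.* Membership in NP is clear. The case $\alpha=0$ is Theorem 2.4, so let $\alpha>0$ and put $s=2k+3$.

We first note that $\mathrm{del}_k(C_k)=1$. Lemma 3.3 gives the lower bound. For the upper bound, delete any agent, split the rest into two sets of size $k+1$, and take a stable matching between the two sets. Every blocking pair then lies inside one of the sets.

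Given an instance $J$ with $n_0$ agents, let
$$q=\left\lceil\frac{\alpha n_0}{1-\alpha s}\right\rceil,\qquad n=\left\lceil\frac q\alpha\right\rceil .$$
Then $\alpha(n_0+qs)\le q$, so $n\ge n_0+qs$. Also $\lfloor\alpha n\rfloor=q$ and $n=O(n_0)$.

Let $I$ be the disjoint union of $J$, $q$ copies of $C_k$, and $n-n_0-qs$ agents with empty lists. Since $\mathrm{del}_k$ is additive over disjoint unions, $\mathrm{del}_k(I)=\mathrm{del}_k(J)+q$. Hence $\mathrm{del}_k(I)\le\alpha n$ if and only if $J$ has a $k$-bounded matching, and Theorem 2.4 completes the proof. ∎

## 5 Shrinking Odd Preference Cycles

Fix $I$ and $k$. We want an odd set of agents to behave like a single agent. It should rank its connections to the outside, and for each ranked connection it should know a suitable way to match its other members internally.

### 5.1 Covers

Give every agent $a$ two *loops*. The loop $\top_a$ is ranked first by $a$ and represents deletion. The loop $\bot_a$ is ranked last and represents being unmatched. From now on, a *pair* is an acceptable pair and an *edge* is a pair or a loop. Each agent thus strictly ranks the edges that contain it.

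For $S\subseteq A$, let $\delta(S)$ consist of the loops at agents of $S$ and the pairs with exactly one agent in $S$.

**Definition 5.1 (Covers).** A *cover* of $S$ is a set $N$ of edges, each meeting $S$, such that every $a\in S$ lies in exactly one edge $N(a)$ of $N$.

- An agent $a\in S$ *desires* the edges that it prefers to $N(a)$.
- $D_S(N)$ is the set of edges of $\delta(S)$ that are desired by their agent in $S$.
- The *blocking graph* of $N$ has vertex set $S$ and consists of the pairs inside $S$ that both of their agents desire.
- $N$ is *good* if every component of its blocking graph has at most $k+1$ agents.
- $N$ is an *$f$-cover* if $N\cap\delta(S)=\{f\}$.

**Lemma 5.2 (Gluing).** Let $S_1,\dots,S_r$ be disjoint sets with union $S$, and let $N_i$ be a good cover of $S_i$ for each $i$. Suppose that every pair joining distinct sets $S_i$ and $S_j$ lies in both or neither of $N_i$ and $N_j$. Suppose also that the sets $D_{S_i}(N_i)$ are pairwise disjoint. Then $N=\bigcup_i N_i$ is a good cover of $S$, and $D_S(N)\subseteq\delta(S)\cap\bigcup_i D_{S_i}(N_i)$.

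*Proof.* By the first assumption, $N$ is a cover that agrees with $N_i$ on $S_i$. This gives the stated inclusion. A blocking pair joining $S_i$ to $S_j$ would lie in both $D_{S_i}(N_i)$ and $D_{S_j}(N_j)$. So the blocking graph of $N$ is the disjoint union of the blocking graphs of the $N_i$. ∎

### 5.2 Blossoms and Rings

**Definition 5.3 (Blossom).** A *blossom* is a set $B$ of odd size together with the following data.

- A *head* $H_B\subseteq\delta(B)$, whose loops are exactly the $\top_a$ with $a\in B$.
- A *list* $L_B$ of distinct edges of $\delta(B)\setminus H_B$. Its last entry is a loop $\bot_a$, and all other entries are pairs. For $e\in L_B$, let $W_B(e)$ consist of $H_B$ and the entries that precede $e$.
- For each $f\in H_B\cup L_B$, a good $f$-cover $N_B(f)$ of $B$. We require $D_B(N_B(f))\subseteq H_B$ if $f\in H_B$, and $D_B(N_B(f))\subseteq W_B(f)$ if $f\in L_B$.

One can think of $H_B$ as a tie at the top of a preference list, followed by $L_B$. The definition immediately gives
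$$D_B(N_B(f))\subseteq W_B(e)\qquad\text{whenever } e\in L_B \text{ and } f\in W_B(e)\cup\{e\}. \tag{1}$$

A single agent $a$ is a blossom. Its head is $\{\top_a\}$, its list consists of its other edges in order of preference, and $N_{\{a\}}(f)=\{f\}$.

**Definition 5.4 (Ring).** A *ring* is a cyclic sequence of disjoint blossoms $B_1,\dots,B_r$, with $r\ge3$ odd, together with pairs $c_i\in L_{B_i}$. Writing $W_i=W_{B_i}(c_i)$ and taking indices modulo $r$, we require that

- $c_i\in W_{i+1}$ for all $i$, so that $c_i$ joins $B_i$ to $B_{i+1}$, and
- the sets $W_1,\dots,W_r$ are pairwise disjoint.

We identify the ring with its set of agents $R=\bigcup_iB_i$ and define its head as
$$H_R=\delta(R)\cap\bigcup_i W_i.$$
Since $|R|$ is odd, the ring is either *small*, with $|R|\le2k+1$, or *large*, with $|R|\ge2k+3$.

The loops in $H_R$ are exactly the $\top_a$ with $a\in R$. If all $B_i$ are single agents, a ring has the form of an odd cycle in a stable partition.

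**Lemma 5.5.** For every ring $R$ and every $f\in H_R$, one can compute in polynomial time a good $f$-cover $N$ of $R$ with $D_R(N)\subseteq H_R$.

*Proof.* Rotate the indices so that $f\in W_1$. Cover $B_1$ by $N_{B_1}(f)$. For $i=2,4,\dots,r-1$, cover $B_i$ by $N_{B_i}(c_i)$ and $B_{i+1}$ by $N_{B_{i+1}}(c_i)$. By (1), the cover of each $B_j$ has its set $D_{B_j}$ contained in $W_j$. These sets are disjoint, so Lemma 5.2 applies. ∎

### 5.3 Small Rings Are Blossoms

The next lemma is where the threshold $2k+3$ comes from. We run a chain of proposals inside the ring and record the outside edges that the proposers pass on their way down their lists. Each proposer starts from the top of its list and so sheds all the blocking pairs it inherited from earlier levels.

**Lemma 5.6.** Every small ring $R$ can be turned, in polynomial time, into a blossom with head $H_R$.

*Proof.* Lemma 5.5 supplies the covers for the edges of $H_R$. It remains to construct the list and its covers.

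Fix $v\in R$, and let $N_0$ be the $\top_v$-cover from Lemma 5.5. Start with the empty list $L$, the free agent $z=v$, and the perfect matching $P=N_0\setminus\{\top_v\}$ of $R\setminus\{v\}$. Mark $v$ as a *proposer* and leave all other agents unmarked. Repeat the following round.

1. Consider $\bot_z$ and the pairs $\{z,w\}$ such that $w\in R$ is not a proposer and $w$ prefers $\{z,w\}$ to $P(w)$. Let $g$ be the best of these edges for $z$.
2. Scan the edges $f\in\delta(R)$ at $z$ with $f\succeq_z g$, from best to worst. Whenever $f$ is in neither $H_R$ nor $L$, append it to $L$ and set $N_R(f)=P\cup\{f\}$.
3. If $g=\bot_z$, stop. Otherwise let $g=\{z,w\}$ and $P(w)=\{w,z'\}$. Replace $\{w,z'\}$ by $g$ in $P$. Mark $w$ as a *receiver* and $z'$ as a proposer, and set $z:=z'$.

**Claim 1.** At the start of each round, the following hold.

(a) $P$ is a perfect matching of $R\setminus\{z\}$, and $z$ is a proposer. No agent has both marks. The matching $P$ pairs the receivers with the other proposers, and the unmarked agents with each other.

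(b) Every non-proposer is at least as well off in $P$ as in $N_0$.

(c) Let $x\ne z$ be a proposer. Every edge of $\delta(R)$ that $x$ prefers to $P(x)$ lies in $H_R$ or $L$. Moreover, there is no non-proposer $w\in R$ such that $x$ and $w$ prefer each other to their partners in $P$.

*Proof of Claim 1.* All three statements hold initially. In step 3, either $w$ is already a receiver and $z'$ is already a proposer, or both are unmarked. This preserves (a). The only non-proposer whose partner changes is $w$, who improves. This preserves (b).

Statement (c) holds for $x$ just after $x$ proposes, by steps 1 and 2. It continues to hold while $x$ keeps that partner, because $L$ only grows, the set of non-proposers only shrinks, and non-proposers only improve. ∎

Every round except the last strictly improves a receiver, and receivers never become proposers. So the procedure stops within $|R|^2$ rounds. The only loop that it appends is $\bot_z$ in the last round, and this is the final entry of $L$.

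Now consider a cover $N=P\cup\{f\}$ at the moment it is recorded. It is an $f$-cover of $R$.

*The cover is good.* No blocking pair joins a proposer to a non-proposer. For proposers other than $z$, this is (c). For $z$, it follows from $f\succeq_z g$ and the choice of $g$. By (b), a blocking pair of two non-proposers also blocks $N_0$.

Hence each component of the blocking graph either lies within a component of the blocking graph of $N_0$, or consists only of proposers. In the first case it has at most $k+1$ agents because $N_0$ is good. For the second case, (a) shows that there is exactly one more proposer than there are receivers. So there are at most $(|R|+1)/2\le k+1$ proposers.

*The desired edges are recorded.* By (b), an edge of $\delta(R)$ desired by a non-proposer lies in $D_R(N_0)\subseteq H_R$. By (c), an edge of $\delta(R)$ desired by a proposer other than $z$ lies in $H_R$ or precedes $f$ in $L$. The same holds for $z$ by the order of the scan. Thus $D_R(N)\subseteq W_R(f)$, and we may take $L_R=L$. ∎

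From now on, every blossom is either a single agent or is built from a small ring by Lemma 5.6. In the latter case we store the ring with the blossom.

## 6 A Polynomial-Time Blossom Algorithm

### 6.1 Configurations

The algorithm maintains a partition of $A$ into *parts*, each of which is a blossom or a large ring. In this section, "blossom" refers to a part unless we say otherwise.

Each blossom $B$ has a *pointer* $p(B)\in L_B$ and a set of *wanted* edges $W(B)=W_B(p(B))$. For a large ring $R$, we put $W(R)=H_R$. We also maintain a set $F$ of edges, which acts as a matching between the parts.

**Definition 6.1 (Configuration).** These data form a *configuration* if the following hold.

- **(C1)** The sets $W(X)$, over all parts $X$, are pairwise disjoint.
- **(C2)** Every edge of $F$ is a loop $\bot_a$ or a pair joining two different parts. If $e\in F$ meets a part $X$, then $X$ is a blossom and $e\in W(X)\cup\{p(X)\}$.
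- **(C3)** Every blossom meets at most one edge of $F$.

A blossom is *exposed* if it meets no edge of $F$.

**Lemma 6.2.** In a configuration with no exposed blossom, the family $\mathcal R$ of large rings has the properties in Theorem 3.2.

*Proof.* Property 1 holds by definition. Let $Z$ consist of one agent from each large ring.

Cover each blossom $B$ by $N_B(f)$, where $f$ is the edge of $F$ that meets $B$. Cover each large ring by the $\top_z$-cover from Lemma 5.5, where $z$ is its agent in $Z$. By (C2), (1) and Lemma 5.5, the cover of each part $X$ has its set $D_X$ contained in $W(X)$. The pairs between different parts that these covers use are exactly the pairs of $F$, and each is used at both ends. By (C1) and Lemma 5.2, their union $N$ is a good cover of $A$.

The agents with $N(a)=\top_a$ are exactly those of $Z$, and they desire nothing. So the pairs of $N$ form a matching of $I-Z$ whose blocking pairs are the edges of the blocking graph of $N$. This matching is $k$-confined. ∎

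We use two operations on configurations.

**Advancing** a blossom $X$ whose pointer is a pair moves $p(X)$ to the next entry of $L_X$. This adds the old pointer to $W(X)$. It preserves (C1) if the part at the other end of that pair does not want it.

**Opening** applies to a part $Y$ that is a large ring or a blossom built from a ring. To open $Y$ at a pair $e\in H_Y$:

1. Number the ring so that $e\in W_1$.
2. Replace $Y$ by the parts $B_1,\dots,B_r$, with pointers $p(B_i)=c_i$.
3. Add $c_2,c_4,\dots,c_{r-1}$ to $F$.

Opening preserves (C1). Indeed, the sets $W(B_i)=W_i$ are pairwise disjoint, and every edge of $W_i$ that meets another old part lies in $H_Y\subseteq W(Y)$. The new edges of $F$ satisfy (C2), and they meet each of $B_2,\dots,B_r$ exactly once.

### 6.2 The Algorithm

Initially every agent is a blossom whose pointer is the first entry of its list, and $F=\varnothing$. No pair is wanted, so this is a configuration.

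While an exposed blossom exists, the algorithm runs a *phase*. During a phase, some blossoms are labelled *outer* or *inner*, and one labelled blossom is *active*. Informally, outer blossoms propose and move down their lists, while inner blossoms receive offers and move up.

A phase begins by erasing all labels and making one exposed blossom outer and active. It then applies the rules below until one of them ends the phase. Making a blossom active deactivates the previously active one.

**Rules for an active outer blossom $X$.** Let $e=p(X)$. If $e$ is a pair, let $Y$ be the part at its other end. Apply the first rule that fits.

- **O1 (Retire).** If $e$ is a loop, add $e$ to $F$ and end the phase.
- **O2 (Advance).** If $e\notin W(Y)$, advance $X$.
- **O3 (Dissolve).** If $Y$ is a large ring, open $Y$ at $e$, add $e$ to $F$, and end the phase.
- **O4 (Shrink).** If $Y$ is outer, follow pointers from $Y$ to $X$, obtaining $Y=B_1,B_2,\dots,B_r=X$. Replace these parts by the ring $R$ with $c_i=p(B_i)$, and remove $c_1,c_3,\dots,c_{r-2}$ from $F$. If $R$ is large, end the phase. Otherwise turn $R$ into a blossom by Lemma 5.6, set its pointer to the first entry of its list, and make it outer and active.
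- **O5 (Settle).** If $Y$ meets no pair of $F$, remove from $F$ the loop that meets $Y$, if there is one. Add $e$ to $F$ and end the phase.

If none of these fits, $Y$ meets a pair $f\in F$. Let $X'$ be the blossom at the other end of $f$. By (C2), one of the next two rules fits.

- **O6 (Displace).** If $f=p(Y)$, replace $f$ by $e$ in $F$. If $p(X')=f$, advance $X'$. Label $Y$ inner and $X'$ outer, and make $X'$ active.
- **O7 (Propose).** If $f\in W(Y)$, add $e$ to $F$. Label $Y$ inner and $X'$ outer, and make $Y$ active.

**Rules for an active inner blossom $Y$.** We will show that $Y$ meets exactly two edges $e,f\in F$. Both are pairs in $W(Y)$, and both are pointers of outer blossoms.

- **I1 (Reject).** If at least one of $e,f$ lies in $L_Y$, name them so that $f\in L_Y$ and $e\in W_Y(f)$. Set $p(Y)=f$ and remove $f$ from $F$. Advance the outer blossom $X'$ whose pointer is $f$, and make $X'$ active.
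- **I2 (Expand).** Otherwise $e,f\in H_Y$, so $Y$ is not a single agent. Name $e,f$ and number the ring of $Y$ so that $e\in W_1$ and $f\in W_j$ with $j$ odd and $1\le j\le r$. Open $Y$ at $e$. Label $B_1,B_3,\dots,B_j$ inner and $B_2,B_4,\dots,B_{j-1}$ outer, and make $B_j$ active.

The naming in I2 is always possible. If $e$ and $f$ enter the same blossom of the ring, take $j=1$. Otherwise the two directed paths around the ring between their blossoms have total length $r$, which is odd, so one of them has even length.

### 6.3 Correctness and Running Time

**Lemma 6.3.** Before each rule application, (C1), (C2) and the following conditions hold.

- **(P1)** For every labelled, non-active blossom $X$, the pointer $p(X)$ is a pair joining $X$ to a blossom $s(X)$ with the opposite label, and $p(X)\in W(s(X))$. Iterating $s$ from any labelled blossom leads to the active blossom.
- **(P2)** The edges of $F$ that meet labelled blossoms are exactly the pointers of the non-active outer blossoms.
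- **(P3)** An inner blossom meets exactly two edges of $F$ if it is active, and exactly one otherwise. An unlabelled blossom meets at most one.

If the phase ends, it ends with a configuration that has fewer exposed blossoms than the one it started from.

*Proof.* The conditions hold when the phase begins. They have the following consequences, which also justify the statements made before rule I1.

- A non-active outer blossom meets exactly one edge of $F$, and an active outer blossom meets none.
- Every edge of $F$ that meets an inner blossom $Y$ lies in $W(Y)$.
- The labelled, non-active blossoms that point to an inner blossom $Y$ are exactly those joined to $Y$ by $F$.

We check the rules that continue the phase.

*Rule O2.* The set $W(X)$ gains an edge that $Y$ does not want. All conditions are preserved.

*Rule O4.* By (P1), the path from $Y$ to $X$ exists and its labels alternate. Both ends are outer and $Y\ne X$, so $r\ge3$ is odd. We have $c_i\in W(B_{i+1})$ for $i<r$ by (P1), and $c_r=e\in W(B_1)$ because O2 did not apply. Together with (C1), this shows that $R$ is a ring.

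Each of $B_1,\dots,B_{r-1}$ meets just one edge of $F$, and $B_r$ meets none. So the removed edges are all the edges of $F$ that met $R$. The new part has $W(R)=H_R\subseteq\bigcup_iW(B_i)$, which preserves (C1).

Suppose that $R$ is small, and consider a labelled blossom outside $R$ whose pointer enters $R$. That pointer is not in $F$, so the blossom is inner. The pointer was wanted by some $B_i$, so it lies in $H_R$. Every path that led to $X$ now leads to $R$. Hence (P1)–(P3) hold.

*Rule O6.* Here $f\notin W(Y)$, so $Y$ was not inner. Therefore $Y$ was unlabelled, and by (P1) and (P2) so was $X'$. If $X'$ is advanced, it comes to want only the additional edge $f$, which $Y$ does not want. So (C1) is preserved.

By (C2), after the rule we have $f\in W(X')$ in either case. Thus $s(X)=Y$ and $s(Y)=X'$, and (P1) holds. The blossoms $X$ and $Y$ now meet only $e$ in $F$, and $X'$ meets no edge of $F$. This gives (P2) and (P3).

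*Rule O7.* Since $f\in W(Y)$, conditions (C1) and (C2) give $f=p(X')$. Either $Y$ and $X'$ already carried the stated labels, or both were unlabelled. Afterwards $s(X)=s(X')=Y$, and $Y$ meets exactly $e$ and $f$ in $F$. A path that led to $X$ either reaches $Y$ earlier or continues from $X$ to $Y$. All conditions hold.

*Rule I1.* The set $W(Y)$ shrinks to $W_Y(f)$, which contains $e$ but not $f$. Advancing $X'$ therefore preserves (C1) and puts $f$ into $W(X')$. The only non-active labelled blossom that now points to $Y$ does so through $e$, and $s(Y)=X'$. A path that led to $Y$ either reaches $X'$ earlier or continues from $Y$ to $X'$. Finally, $Y$ meets only $e$ in $F$, and $X'$ meets no edge of $F$. All conditions hold.

*Rule I2.* Opening preserves (C1). Condition (C2) holds because $e\in W(B_1)$ and $f\in W(B_j)$. The two labelled blossoms that pointed to $Y$ now point to the inner blossoms $B_1$ and $B_j$. Also $s(B_i)=B_{i+1}$ for $i<j$. This gives (P1).

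The new edges $c_2,\dots,c_{j-1}$ of $F$ are the pointers of the new outer blossoms. Together with $e$, they meet each of $B_1,B_3,\dots,B_j$ once, and $B_j$ also meets $f$. The remaining new edges of $F$ pair up the unlabelled blossoms $B_{j+1},\dots,B_r$. This gives (P2) and (P3).

*The end of the phase.* The phase ends only through O1, O3, O5, or O4 with a large ring. At that point the active blossom $X$ is outer and exposed, so no blossom meets two edges of $F$.

Rule O4 was checked above. Each of the other three rules adds $e=p(X)$ to $F$. In O1 this edge is a loop. In O3 and O5, the blossom at its other end wants it and meets no other edge of $F$. So the result is a configuration.

By the checks above, every exposed non-active blossom was already exposed when the phase began, and is not the blossom that started the phase. The final rule either covers the active blossom by an edge of $F$ or absorbs it into a large ring. Hence the number of exposed blossoms has decreased. ∎

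**Lemma 6.4.** Every phase ends after $O(n(m+1))$ rule applications.

*Proof.* Consider the blossoms present at the start of the phase, including all those nested inside parts. They form a laminar family of distinct subsets of $A$, so there are at most $2n$ of them.

A blossom created during the phase is outer, and outer blossoms are never opened during the phase. So the created blossoms also form a laminar family of distinct sets, of size at most $2n$. A blossom that stops being a part has been opened or absorbed by O4, and it does not become a part again in this phase. A labelled blossom keeps its label for as long as it is a part.

It follows that O4, O6 and I2 are each applied $O(n)$ times, since they respectively create a part, label an unlabelled blossom, and open a blossom.

The pointer of an outer blossom moves only forwards, and it moves in each application of O2. The pointer of an inner blossom moves only backwards. It moves in each application of I1, because the new pointer $f$ was wanted before. Every list has at most $m+1$ entries, so O2 and I1 are applied $O(n(m+1))$ times.

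Finally, each application of O7 is followed by I1 or I2, and the remaining rules end the phase. ∎

*Proof of Theorem 3.2.* By Lemmas 6.3 and 6.4, the algorithm reaches a configuration with no exposed blossom after at most $n$ phases. It makes $O(n^2(m+1))$ rule applications in total.

At any time there are $O(n)$ blossoms, including nested ones, and each stores $O(n+m)$ covers of at most $n$ edges. By Lemmas 5.5 and 5.6, each rule takes time polynomial in $n$, and this bound does not depend on $k$. Lemma 6.2 completes the proof. ∎

**Remark 6.5.** The algorithm may start from any configuration. In particular, take a stable partition whose cycles have length two or odd length. Point each agent to its predecessor, or to $\bot_a$ if it is a fixed point. Put the 2-cycles and these loops into $F$. Turn the other cycles into rings, and the small rings into blossoms with their pointers at the first entry. The definition of a stable partition gives (C1), and (C2) and (C3) hold by construction.

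Each phase reduces the number of exposed blossoms and creates at most one large ring. With this start, $|\mathcal R|$ is therefore at most the number of agents that Tan's method deletes, and a solvable instance receives a stable matching.

### 6.4 Consequences

**Corollary 6.6.** For all $n\ge1$ and $k\ge0$, the maximum of $\mathrm{del}_k(I)$ over SRI instances with $n$ agents is
$$\left\lfloor\frac{n}{2k+3}\right\rfloor .$$
Equivalently, if at most $r$ agents may be deleted, where $0\le r<n$, then the smallest minimax value that can be guaranteed for all such instances is
$$\left\lfloor\frac{n-r-1}{2r+2}\right\rfloor .$$
Both statements also hold when restricted to complete lists.

*Proof.* The sets in Theorem 3.2 are disjoint, so there are at most $n/(2k+3)$ of them. Proposition 3.4 gives the lower bound.

For the second statement, $\lfloor n/(2k+3)\rfloor\le r$ holds if and only if $n<(r+1)(2k+3)$. The least non-negative integer $k$ satisfying this inequality is $\lfloor(n-r-1)/(2r+2)\rfloor$. ∎

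Together with Theorem 4.1, this gives a dichotomy for every fixed $k\ge1$. If $\alpha\ge1/(2k+3)$, every instance of $(k,\alpha)$-Deletion-SRI is a yes-instance and a solution can be found in polynomial time. For every smaller rational $\alpha\geq 0$, the problem is NP-complete.

The freedom to delete any member of each set also gives a minimax guarantee for deletion itself.

**Corollary 6.7.** For every SRI instance $I$ and every $k\ge0$, one can compute in polynomial time pairwise disjoint, possibly empty, sets $Z_1,\dots,Z_{2k+3}$ and a $k$-confined matching of each $I-Z_j$. Consequently:

1. There is a lottery over these outcomes in which every agent is deleted with probability at most $1/(2k+3)$.
2. For any non-negative deletion costs, one of the outcomes costs at most a $1/(2k+3)$ fraction of the total cost of all agents.
3. Any prescribed set of at most $2k+2$ agents can be protected from deletion.

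None of these three constants can be improved, even if only $k$-bounded matchings are required.

*Proof.* Choose $2k+3$ distinct agents in each set of $\mathcal R$, and let $Z_j$ contain the $j$th chosen agent of each set. Statement 1 follows by choosing $j$ uniformly at random. Statements 2 and 3 follow from disjointness.

For optimality, $C_k$ has $2k+3$ agents, and by Lemma 3.3 at least one of them must be deleted. ∎

## 7 Conclusion

We have determined the exact worst-case trade-off between deleting agents and bounding the number of blocking pairs per agent in roommates instances with strict preferences. Although the minimax value is NP-hard to compute, the best possible worst-case guarantee can be achieved in polynomial time. Table 1 summarises the results.

| Setting | Earlier work | This paper |
|---|---|---|
| Worst-case deletions, $k=0$ | $\lfloor n/3\rfloor$ [13, 14] | Recovered as a special case |
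| Worst-case deletions, any $k$ | At most $\lfloor n/3\rfloor$ [13, 14]; none if $n\le2k+2$ [9] | Exactly $\lfloor n/(2k+3)\rfloor$, achieved in polynomial time (Theorem 3.2, Corollary 6.6) |
| Worst-case minimax value with at most $r<n$ deletions | For $r=0$: $\Omega(\log n)$ and at most $\lceil n/2\rceil-1$ [9] | Exactly $\lfloor(n-r-1)/(2r+2)\rfloor$ (Corollary 6.6) |
| $(k,\alpha)$-Deletion-SRI, fixed $k\ge1$ | NP-complete for $\alpha=0$ [9] | NP-complete for $\alpha<1/(2k+3)$, always yes otherwise (Theorem 4.1, Corollary 6.6) |
| Maximum cardinality required, SMI | Minimax value $\Theta(n)$ in the worst case without deletions [9] | $n/4-k$ deletions may be needed (Proposition 3.5) |

*Table 1: Summary of results. Blocking pairs are counted among the agents who remain.*

Several questions remain open.

1. We have not optimised the running time. Can the sets in Theorem 3.2 be found in $O(n^2)$ time, as they can for $k=0$?
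2. For $k\geq1$, our tight examples contain cliques of size $2k+3$. How many deletions are needed when the acceptability graph is planar or has bounded degeneracy?
3. Does a similar theorem hold in many-to-many markets, with capacity reductions in place of deletions?
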